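\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Recoverability from clustering of the canonical purification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo's just-as-good fidelity is the squared overlap of two canonical purifications, and its increase under a partial trace is related to recoverability. I use this relation to find how quickly correlations must decay in the canonical purification of a lattice state to force local recoverability of the state, on average over the lattice. Consider any mixed state of qudits on a $D$-dimensional cube. Suppose that, in its canonical purification, the trace-norm correlation between any two regions at distance $r$ is at most $e^{-\kappa r^{\gamma}}$, up to a factor proportional to the size of the smaller region. If $\gamma>D-1$, then the conditional mutual information between a region of fixed size and the outside of a surrounding buffer, averaged over positions, tends to zero as the buffer grows. The bound is uniform in the system size, and its rate is an inverse power of an iterated logarithm. The threshold $D-1$ is sharp in every dimension $D\geq2$: each smaller exponent admits classical counterexamples. The appendix gives a counterexample at the threshold when $D=2$. In particular, exponential clustering suffices in one dimension and in no higher dimension.
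\end{abstract}

\section{Introduction}

In 1972, Holevo compared quantum states by means of the quantity $F_H(\rho,\sigma)\equiv[\Tr\{\sqrt{\rho}\sqrt{\sigma}\}]^2$ \cite{Holevo}. It is the squared overlap of the canonical purifications $\varphi^\rho$ and $\varphi^\sigma$, which are the operators $\sqrt\rho$ and $\sqrt\sigma$ regarded as vectors. Wilde showed that if a partial trace barely increases $F_H$, then the discarded system can be approximately recovered, with an error depending on the minimum eigenvalue of $\sigma$ \cite{W18}. Related bounds appear in \cite{CV,GW}.

This has a suggestive reading for many-body states. If $U$ is a local unitary, then $\sqrt{F_H}(\rho,U\rho U^\dag)$ is the expectation of a local observable in the pure state $\varphi^\rho$. One may therefore hope that ordinary correlations in $\varphi^\rho$ govern whether a piece of $\rho$ can be rebuilt from its neighborhood. The latter property is measured by conditional mutual information \cite{FR}, and it underlies the classification of mixed-state phases in \cite{Sang}.

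One direction is known. Li, Firanko, and Hsieh showed that correlations decay in $\varphi^\rho$ when the mutual information and the conditional mutual information decay in $\rho$ \cite{LFH}. Huang, Sang, Wang, and Zou lifted locally reversible channel circuits to local unitary circuits between canonical purifications \cite{HSWZ}. The converse direction is delicate even for classical $\rho$, where it concerns wavefunctions with non-negative amplitudes. Hastings treated such wavefunctions on a chain with zero correlation length. He showed that they have an approximate coherent Gibbs form and conjectured the same in higher dimensions \cite{Hastings}. Lin \textit{et al.}\ proposed that measurement-induced entanglement in sign-free states decays no more slowly than their correlations \cite{Lin}.

This paper locates the threshold for a converse, for general quantum states and in every dimension. Let $\rho$ be a state of $d$-level systems on $\Lambda=\{1,\ldots,N\}^D$. Distances are taken in the maximum norm, with either open or periodic boundary conditions. Write $\varphi^\rho_X$ for the marginal of the canonical purification on a region $X$ together with its purifying copy. The clustering hypothesis is that, for constants $K,\kappa,\gamma>0$ and all disjoint non-empty $X,Y\subseteq\Lambda$,
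\begin{equation}
\left\Vert\varphi^\rho_{XY}-\varphi^\rho_X\otimes\varphi^\rho_Y\right\Vert_1\leq K|X|\,e^{-\kappa\dist(X,Y)^\gamma}. \label{eq:cluster}
\end{equation}
Let $B_x(\ell)$ be the ball of radius $\ell$ about $x$ in $\Lambda$. Fix an integer $a\geq0$, set $A_x\equiv B_x(a)$, and for integers $\ell\geq a$ define
\begin{equation}
I_x(\ell)\equiv I\big(A_x;\Lambda\setminus B_x(\ell)\,\big|\,B_x(\ell)\setminus A_x\big)_\rho,\qquad
\bar I(\ell)\equiv\frac{1}{|\Lambda|}\sum_{x\in\Lambda}I_x(\ell).
\end{equation}
By \cite{FR}, if $A_x$ is erased, then a channel acting within $B_x(\ell)$ restores $\rho$ with fidelity at least $e^{-I_x(\ell)}$.

\begin{theorem}\label{thm:main}
Let $D\geq1$ and $\gamma>D-1$. There is a constant $K'$, depending only on $D,d,a,K,\kappa,\gamma$, such that every state satisfying \eqref{eq:cluster} obeys
\begin{equation}
\bar I(\ell)\leq K'(\ln\ln\ell)^{-1/16}\qquad\text{for all }\ell\geq\max\{a,3\}. \label{eq:main}
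\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Suppose that $D\geq2$ and $0<\gamma<D-1$, or that $D=2$ and $\gamma=1$. There exist $d,K,\kappa$ with the following property. For every $\ell$, there are $N$ and a state $\rho$, diagonal in a product basis, that satisfies \eqref{eq:cluster} and has $\bar I(\ell)\geq1$ with $a=0$.
\end{theorem}

Theorem~\ref{thm:main} needs no Hamiltonian, commutativity, or spectral assumption. It applies in any dimension when $\varphi^\rho$ is prepared from a product state by a geometrically local circuit of constant depth. For translation-invariant states on a torus, it bounds each $I_x(\ell)$. In general the conclusion is only an average and the rate is slow, so it gives neither a finite Markov length in the sense of \cite{Sang} nor the Gibbs form conjectured in \cite{Hastings}. I do not decide the borderline case $\gamma=D-1$ for $D\geq3$.

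The proof of Theorem~\ref{thm:main} compares $\varphi^\rho$ with the canonical purifications of local marginals of $\rho$. Wherever recovery fails, a Holevo fidelity distinguishes the two. By \eqref{eq:cluster}, a cube of side $L$ accommodates roughly $L^\gamma$ nearly independent tests of this kind, arranged on a Cantor set. On the other hand, at a suitable scale an entropy inequality shows that only about $L^{D-1}$ of them, plus a small fraction of the total, can detect a difference. The counterexamples in Theorem~\ref{thm:sharp} are transcripts of random reversible circuits.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:general} proves two lemmas for tripartite states. Section~\ref{sec:lattice} applies them to the lattice. Section~\ref{sec:sharp} constructs the counterexamples for $\gamma<D-1$, and the appendix treats $D=2$, $\gamma=1$.

\section{Background and Notation}\label{sec:background}

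All systems are finite dimensional, and logarithms are natural. I write $H(A|B)$ for conditional entropy, $I(A;C|B)=H(A|B)-H(A|BC)$ for conditional mutual information, and $S(\rho\Vert\sigma)$ for relative entropy. By strong subadditivity, conditioning on more systems does not increase conditional entropy. In particular, $I_x(\ell)$ is non-increasing in $\ell$.

Let $\hat R$ be a copy of a system $R$, and let $|\Gamma\rangle=\sum_i|i\rangle_R|i\rangle_{\hat R}$. I identify an operator $X$ with the vector $(X\otimes\mathbf 1)|\Gamma\rangle$. Operators on $R$ then act by left multiplication, and operators on $\hat R$ act by right multiplication with their transposes. The canonical purification $|\varphi^\rho\rangle$ is the vector identified with $\rho^{1/2}$. For a subsystem $A$ of $R$, its marginal on $A\hat A$ is $\varphi_A^\rho$.

The fidelity $F(\rho,\sigma)=\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$ is the largest squared overlap of purifications \cite{Uhlmann}. With $\delta=\frac12\Vert\rho-\sigma\Vert_1$, it satisfies $1-\sqrt F\leq\delta\leq\sqrt{1-F}$ \cite{FvdG}. For every positive definite $G$, H\"older's inequality gives
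\begin{equation}
F(\rho,\sigma)\leq\Tr\{G\rho\}\Tr\{G^{-1}\sigma\}. \label{eq:test}
\end{equation}
If $A$ has dimension $d_A$, the continuity bound of \cite{Winter} and the estimate $\ln(1+x)\leq\sqrt x$ give
\begin{equation}
|H(A|B)_\rho-H(A|B)_\sigma|\leq2\delta\ln d_A+\ln(1+\delta)+\delta\ln(1+1/\delta)\leq2(1+\ln d_A)\sqrt\delta. \label{eq:AFW}
\end{equation}
Finally, if $\tau$ is a marginal of $\rho$ and $X$ acts on the system of $\tau$, then monotonicity of quasi-entropies \cite{Petz} states that
\begin{equation}
\Tr\{X^\dag\rho^{1/2}X\rho^{1/2}\}\leq\Tr\{X^\dag\tau^{1/2}X\tau^{1/2}\}. \label{eq:DP}
\end{equation}

\section{General statements for canonical purifications}\label{sec:general}

The first lemma limits how much the canonical purification changes on $A\hat A$ when $C$ is discarded. That the change is small when $I(A;C|B)$ is small was shown in \cite{HSWZ}. I need the following multiplicative form, because it will be applied when $I(A;C|B)$ is large. The proof is a two-variable version of the interpolation method of \cite{W15,Junge}; see also \cite{Yang}.

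\begin{lemma}\label{lem:fid}
For all states $\rho_{ABC}$ and $\omega_{AB}$,
\begin{equation}
-\ln F(\varphi^\rho_A,\varphi^\omega_A)\leq I(A;C|B)_\rho+S(\rho_{AB}\Vert\omega_{AB}). \label{eq:fid}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that both states are positive definite. Indeed, mixing each with the same small amount of the maximally mixed state does not increase the relative entropy, and the other quantities are continuous. Let $\Phi\equiv\sqrt{F(\varphi^\rho_A,\varphi^\omega_A)}$, and define
\begin{equation}
f(z,w)\equiv\Tr\{\rho^{1-z-w}\rho_{BC}^{z}\rho_B^{-z}\,\omega^{z+w}\rho_B^{-w}\rho_{BC}^{w}\}.
\end{equation}
This function is entire, is bounded when the real parts of $z$ and $w$ are bounded, and satisfies $\overline{f(z,w)}=f(\bar w,\bar z)$.

For real $t$, consider the map
\begin{equation}
W_t(X_{AB})\equiv\rho_{BC}^{1/2+it}\rho_B^{-1/2-it}(X_{AB}\otimes\mathbf 1_C)\rho_B^{it}\rho_{BC}^{-it}.
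\end{equation}
It preserves the Hilbert--Schmidt norm, because the factor on the right is unitary and $\Tr_C\{\rho_B^{-1/2+it}\rho_{BC}\rho_B^{-1/2-it}\}=\mathbf 1_B$. It acts trivially on $A\hat A$, so $W_t(\omega^{1/2})$ purifies $\varphi_A^\omega$. Hence
\begin{equation}
|f(\tfrac12+it,-it)|=|\Tr\{\rho^{1/2}W_t(\omega^{1/2})\}|\leq\Phi.
\end{equation}
The same bound holds for the complex conjugate $f(it,\frac12-it)$. The three-lines theorem for $z\mapsto f(z,\frac12-z)$ on $0\leq\operatorname{Re}z\leq\frac12$ therefore gives
\begin{equation}
\Vert Y_t\Vert_2^2=f(\tfrac14+it,\tfrac14-it)\leq\Phi,\qquad Y_t\equiv\rho^{1/4}\rho_{BC}^{1/4+it}\rho_B^{-1/4-it}\omega^{1/4}.
\end{equation}

Now let $g(z)\equiv f(z,z)$. By Cauchy--Schwarz,
\begin{equation}
|g(\tfrac14+it)|=|\Tr\{\rho^{-2it}Y_t\,\omega^{2it}Y_{-t}^\dag\}|\leq\Phi.
\end{equation}
Also $|g(it)|\leq1$, since $g(it)$ is the expectation of a unitary in $\rho$. A second use of the three-lines theorem yields $|g(x)|\leq\Phi^{4x}$ for $0<x\leq\frac14$. Since $g(0)=1$, it follows that $\operatorname{Re}g'(0)\leq4\ln\Phi$. Finally,
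\begin{equation}
g'(0)=2\Tr\{\rho(-\ln\rho+\ln\rho_{BC}-\ln\rho_B+\ln\omega)\}=-2\left[I(A;C|B)_\rho+S(\rho_{AB}\Vert\omega)\right],
\end{equation}
which proves \eqref{eq:fid}.
\end{proof}

The second lemma goes in the opposite direction. Let $\Pi$ be the projection onto $|\Gamma\rangle_{A\hat A}$. Then $\Pi=d_A^{-2}\sum_UU\otimes\bar U$, where $U$ runs over the $d_A^2$ Heisenberg--Weyl unitaries on $A$. Consequently,
\begin{equation}
\Tr\{\Pi\varphi_A^\rho\}=\frac1{d_A^2}\sum_U\sqrt{F_H}(\rho,U\rho U^\dag).
\end{equation}
The lemma is a recoverability statement for this average, in the spirit of \cite{W18}. Its first step is the Hilbert-space contraction argument used for the Petz map in \cite{CS,GLMR}.

\begin{lemma}\label{lem:holevo}
Let $\rho_{ABC}$ be a state, let $\tau\equiv\rho_{AB}$, and let $\varepsilon\equiv\Tr\{\Pi(\varphi_A^\tau-\varphi_A^\rho)\}$. Then $0\leq\varepsilon\leq1$, and there is a channel $\mathcal R_{B\to BC}$ with $\frac12\Vert\mathcal R(\tau)-\rho\Vert_1\leq d_A\varepsilon^{1/4}$. Moreover,
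\begin{equation}
I(A;C|B)_\rho\leq2(1+\ln d_A)\sqrt{d_A}\;\varepsilon^{1/8}. \label{eq:holevo}
\end{equation}
\end{lemma}

\begin{proof}
By continuity and compactness of the set of channels, assume that $\rho$ is positive definite. For operators on $AB$, define
\begin{equation}
\langle X,Y\rangle_\tau\equiv\Tr\{X^\dag\tau^{1/2}Y\tau^{1/2}\},\qquad
T(X)\equiv\tau^{-1/2}\Tr_C\{\rho^{1/2}X\rho^{1/2}\}\tau^{-1/2}.
\end{equation}
By \eqref{eq:DP}, $0\leq T\leq\mathrm{id}$ for this inner product. Hence
\begin{equation}
\Vert U-T(U)\Vert_\tau^2\leq\langle U,U-T(U)\rangle_\tau\equiv\varepsilon_U.
\end{equation}
The average of the $\varepsilon_U$ is $\varepsilon$, which is thus a non-negative difference of two probabilities. H\"older's inequality gives $\Vert\tau^{1/2}X\tau^{1/2}\Vert_1\leq\Vert X\Vert_\tau$, and so
\begin{equation}
\left\Vert\tau^{1/2}U\tau^{1/2}-\Tr_C\{\rho^{1/2}U\rho^{1/2}\}\right\Vert_1\leq\sqrt{\varepsilon_U}. \label{eq:blocks}
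\end{equation}

Let $Z$ be the difference of the marginals of $\varphi^\tau$ and $\varphi^\rho$ on $A\hat A\hat B$. The operator in \eqref{eq:blocks} is the transpose of $\Tr_A\{UZ\}$. The expansion $Z=d_A^{-1}\sum_UU^\dag\otimes\Tr_A\{UZ\}$ then gives
\begin{equation}
\Vert Z\Vert_1\leq\sum_U\sqrt{\varepsilon_U}\leq d_A^2\sqrt\varepsilon.
\end{equation}
The two marginals therefore have fidelity at least $1-d_A^2\sqrt\varepsilon$. By Uhlmann's theorem, some isometry $B\to BC\hat C$ takes $\varphi^\tau$ to a state having at least this fidelity with $\varphi^\rho$. Tracing out $\hat A\hat B\hat C$ gives the channel $\mathcal R$. Since $H(A|B)_\tau\leq H(A|BC)_{\mathcal R(\tau)}$, inequality \eqref{eq:holevo} follows from \eqref{eq:AFW}.
\end{proof}

\section{Application to states on a lattice}\label{sec:lattice}

This section proves Theorem~\ref{thm:main}. All constants, including those implicit in $O(\cdot)$, depend only on $D,d,a,K,\kappa,\gamma$. Decreasing $\gamma$ weakens \eqref{eq:cluster}, so assume that $D-1<\gamma<D$, and set
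\begin{equation}
\eta\equiv(\gamma-D+1)/2,\qquad\beta\equiv2^{D/\gamma}>2.
\end{equation}
The goal is to find $c>0$ and integers $\nu\geq2$ and $\ell_0\geq\max\{a,3\}$ such that
\begin{equation}
c\,\bar I(\ell)^{16}\leq\bar I(\ell)-\bar I(\ell^\nu)+O(1/\ell)\qquad\text{for all }\ell\geq\ell_0. \label{eq:recursion}
\end{equation}
This suffices. Sum \eqref{eq:recursion} over $\ell_i\equiv\ell_0^{\nu^i}$ for $0\leq i\leq t$. Since $\bar I$ is bounded and non-increasing, we get $(t+1)\bar I(\ell_t)^{16}=O(1)$. For $\ell_t\leq\ell<\ell_{t+1}$ we have $\ln\ln\ell=O(t+1)$, which gives \eqref{eq:main}. Enlarging $K'$ covers $\ell<\ell_0$.

\subsection{A Cantor set of test sites}

Fix $\ell\geq\ell_0$. Starting from $E_0=\{0\}$ and $w_0=0$, define
\begin{equation}
r_j\equiv3\ell\lceil\beta^j\rceil,\qquad E_{j+1}\equiv E_j+\{0,w_j+r_j\}^D,\qquad w_{j+1}\equiv2w_j+r_j.
\end{equation}
Then $E_j\subseteq[0,w_j]^D$, $|E_j|=2^{Dj}=\beta^{\gamma j}$, and $w_j=O(\ell\beta^j)$. The set $E_{j+1}$ consists of $2^D$ copies of $E_j$. Balls of radius $\ell$ centered in different copies are at distance at least $\ell\beta^j$. Cantor sets were used to bound moment generating functions of mixing sequences in \cite{MPR}, and they serve the same purpose here.

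Let $k$ be the least integer with $\beta^{\eta k}\geq\ell^{\gamma+1}$, and set $n\equiv|E_k|$ and $L\equiv w_k+2\ell$. Then $L\leq\ell^\nu$ for a constant $\nu$, and
\begin{equation}
L^{D-1+\eta}=L^{\gamma-\eta}=O(\ell^\gamma\beta^{\gamma k-\eta k})=O(n/\ell). \label{eq:surface}
\end{equation}
If $L$ is at least the diameter of $\Lambda$, then $\bar I(\ell^\nu)=0$, and \eqref{eq:recursion} holds for small $c$ because $\bar I$ is bounded. So assume that $L$ is smaller than the diameter. In the periodic case, translates of $E_k$ then embed isometrically.

Fix a translate for which $E\equiv(E_k+u)\cap\Lambda$ is non-empty. I apply Lemma~\ref{lem:fid} with
\begin{equation}
A\equiv\bigcup_{x\in E}A_x,\qquad B\equiv\bigcup_{x\in E}\big(B_x(\ell)\setminus A_x\big),\qquad C\equiv\Lambda\setminus(A\cup B),\qquad\omega\equiv\bigotimes_{x\in E}\rho_{B_x(\ell)}.
\end{equation}

\subsection{The entropy side}

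Tracing out the purifying systems in \eqref{eq:cluster} and using \eqref{eq:AFW}, we obtain
\begin{equation}
I(X;Y)_\rho=O\big(|X|^{3/2}e^{-\kappa\dist(X,Y)^\gamma/2}\big). \label{eq:MI}
\end{equation}
Order the points of $E$. The quantity $S(\rho_{AB}\Vert\omega)$ is the sum of the mutual informations between each ball $B_x(\ell)$ and the union of the preceding balls. By \eqref{eq:MI}, it is $O(n/\ell)$.

Let $\Omega\equiv(u+[-\ell,w_k+\ell]^D)\cap\Lambda$, so that $A\subseteq\Omega\subseteq B_x(L)$ for all $x\in E$. There are $O(L^{D-1+\eta})$ sites outside $\Omega$ within distance $L^\eta$ of it, and each contributes at most $2\ln d$ to $I(\Omega;\Lambda\setminus\Omega)$. By \eqref{eq:MI}, the more distant sites have mutual information $O(1)$ with $\Omega$. Thus \eqref{eq:surface} gives $I(\Omega;\Lambda\setminus\Omega)=O(n/\ell)$.

The chain rule and strong subadditivity now give
\begin{align}
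H(A|B)&\leq\sum_{x\in E}H\big(A_x\big|B_x(\ell)\setminus A_x\big),\\
H(A|BC)&\geq H(A|\Omega\setminus A)-I(\Omega;\Lambda\setminus\Omega)\geq\sum_{x\in E}H\big(A_x\big|B_x(L)\setminus A_x\big)-O(n/\ell).
\end{align}
Subtracting these and applying Lemma~\ref{lem:fid}, we find that
\begin{equation}
-\ln F(\varphi_A^\rho,\varphi_A^\omega)\leq\sum_{x\in E}\left[I_x(\ell)-I_x(L)\right]+O(n/\ell). \label{eq:upper}
\end{equation}

\subsection{The fidelity side}

Let $\Pi_x$ be the projection $\Pi$ for the system $A_x$, and let $p_x$ be its expectation in $\varphi^\rho$. Let $p_x+\varepsilon_x$ be its expectation in the canonical purification of $\rho_{B_x(\ell)}$. These numbers do not depend on the translate $u$. By Lemma~\ref{lem:holevo},
\begin{equation}
0\leq\varepsilon_x\leq1,\qquad I_x(\ell)^8=O(\varepsilon_x). \label{eq:eps}
\end{equation}
For $Y\subseteq E$, define
\begin{equation}
G_Y\equiv\prod_{x\in Y}e^{2\varepsilon_x\Pi_x},\qquad Z(Y)\equiv\Tr\{G_Y\varphi^\rho_A\}\geq1.
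\end{equation}
Hoeffding's lemma states that $\ln\mathbb E\,e^{s\xi}\leq s\,\mathbb E\xi+s^2/8$ for real $s$ and a random variable $\xi\in[0,1]$. Since $\varphi_A^\omega$ is a product over $x\in E$, it gives
\begin{equation}
\ln\Tr\{G_E^{-1}\varphi_A^\omega\}\leq\sum_{x\in E}\left[-2\varepsilon_x(p_x+\varepsilon_x)+\tfrac12\varepsilon_x^2\right],\qquad
\ln Z(\{x\})\leq2\varepsilon_xp_x+\tfrac12\varepsilon_x^2. \label{eq:hoeffding}
\end{equation}

It remains to factorize $Z(E)$. Let $Y$ be the part of $E$ in one of the constituent copies of $E_{j+1}$, and let $Y_1,\ldots,Y_{2^D}$ be its parts in the copies of $E_j$. Applying \eqref{eq:cluster} to split off one $Y_i$ at a time, and using $\Vert G_Y\Vert_\infty\leq e^{2|Y|}$, we get
\begin{equation}
\Big|Z(Y)-\prod_iZ(Y_i)\Big|=O\Big(\beta^{\gamma j}\exp\big[(2^{D+1}-\kappa\ell^\gamma)\beta^{\gamma j}\big]\Big).
\end{equation}
For $\ell_0$ large enough, this is at most $1/\ell$ for all $j\geq0$. The product is at least one, so $\ln Z(Y)\leq\sum_i\ln Z(Y_i)+1/\ell$. Fewer than $n$ such splittings reduce $E$ to single points. Combining this with \eqref{eq:test} and \eqref{eq:hoeffding} yields
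\begin{equation}
-\ln F(\varphi_A^\rho,\varphi_A^\omega)\geq\sum_{x\in E}\varepsilon_x^2-n/\ell. \label{eq:lower}
\end{equation}

Now compare \eqref{eq:upper} with \eqref{eq:lower}, and sum over all translates that meet $\Lambda$, taken modulo $N$ in the periodic case. There are at most $2^D|\Lambda|$ of them, and each site lies in exactly $n$. Dividing by $n|\Lambda|$ gives
\begin{equation}
\frac1{|\Lambda|}\sum_{x\in\Lambda}\varepsilon_x^2\leq\bar I(\ell)-\bar I(L)+O(1/\ell).
\end{equation}
By \eqref{eq:eps} and convexity, the left side is at least $c\,\bar I(\ell)^{16}$. Since $\bar I(L)\geq\bar I(\ell^\nu)$, this proves \eqref{eq:recursion} and hence Theorem~\ref{thm:main}.

\section{Optimality of the threshold}\label{sec:sharp}

This section proves Theorem~\ref{thm:sharp} for $0<\gamma<D-1$. The last lattice coordinate serves as time. The state lists the gates of a random reversible circuit, together with its input and output, but omits the values on internal wires. A gate then typically looks random to a local observer, while a global observer learns one value of it. To obtain \eqref{eq:cluster}, the circuit must contain exact randomizers at every length scale. I build them by adapting the wide trail strategy for block ciphers \cite{DR}, with a rare correction that makes each randomizer exact.

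Choose an integer $b\geq2$ so large that
\begin{equation}
m\equiv b^{D-1}\geq\lambda^\gamma,\qquad\text{where }\lambda\equiv12Db,
\end{equation}
and choose a prime $q\geq\max\{m4^{m+1},4e^8\}$. Constants in this section depend only on these choices.

\subsection{Exact randomizers}

A random bijection $g$ of a finite set is \emph{pairwise uniform} if, for all $s\neq s'$, the pair $(g(s),g(s'))$ is uniform among pairs of distinct elements. Let $\mathbb F$ be a field with $Q$ elements. A bijection $M$ of $\mathbb F^m$, not necessarily linear, is \emph{maximum distance separable} (MDS) if $(s,M(s))$ and $(s',M(s'))$ differ in at least $m+1$ of their $2m$ coordinates whenever $s\neq s'$.

Call an $m\times m$ matrix \emph{good} if all of its minors are non-zero. A good matrix is MDS, since a vector with $w\geq1$ non-zero entries cannot have an image with $w$ zeros.

\begin{lemma}\label{lem:mix}
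Let $g_1$ and $g_2$ each act on $\mathbb F^m$ by $m$ independent pairwise uniform bijections of the coordinates. Let $h$ be a uniformly random invertible matrix and $M$ a random MDS bijection, with $g_1,g_2,h,M$ independent. Set $M'=M$ if $h$ is good and $M'=h$ otherwise. Then $g_2\circ M'\circ g_1$ is pairwise uniform, and $h$ is good with probability at least $1-m4^m/Q$.
\end{lemma}

\begin{proof}
For an MDS bijection, the projection of $(s,M(s))$ onto any $m$ coordinates is injective in $s$, hence bijective. So the number of ordered pairs of such words that agree on a given set of $t$ coordinates is $Q^{m+\max\{m-t,0\}}$. By inclusion--exclusion, the number of pairs with any exact pattern of agreement is the same for all MDS bijections.

Each $g_i$ sends a pair to a uniformly random pair with the same pattern of agreement. Therefore the law of the image of a pair under $g_2\circ M\circ g_1$ is the same for every MDS bijection $M$. It follows that replacing $M'$ by $h$ does not change this law. The map $g_2\circ h\circ g_1$ is pairwise uniform, because $g_1(s)$ is uniform and independent of $g_1(s')-g_1(s)$, and $h$ makes this difference uniform among non-zero vectors.

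Finally, a uniformly random matrix has at most $4^m$ minors, and each vanishes with probability at most $m/Q$ by the Schwartz--Zippel lemma. Conditioning on invertibility only increases the probability of being good.
\end{proof}

\subsection{The circuit}

The wires are indexed by $\{1,\ldots,b^J\}^{D-1}$, and each carries an element of $\mathbb F_q$. A \emph{$j$-cell} is a cube of side $b^j$ in the standard partition of this set. Its content takes $Q_j\equiv q^{m^j}$ values, which I identify with the elements of a field. A \emph{gadget} occupies a box in space and time. It has a random record, consisting of one symbol per site, and the record determines a bijection of the contents of its wires. Different components of a gadget always have independent records.

I use the fact that any permutation of a $(D-1)$-dimensional array with sides at most $s$ is a product of $2Ds$ \emph{rounds}, each a possibly empty set of disjoint transpositions of neighbors \cite{ACG}. Three kinds of gadget are defined by simultaneous recursion.

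\begin{enumerate}
\item A \emph{router} $R_j$ carries out a sequence of rounds on an array of $j$-cells. It applies a layer of the gadgets $P_j$ below, one per cell, before the first round and after every round. For $j=0$, a round is one deterministic time step. For $j\geq1$, each transposed pair of cells is exchanged by an $R_{j-1}$, and each remaining cell undergoes an $R_{j-1}$ for the identity permutation. All of these use $4Db$ rounds. By induction, $R_j$ moves the contents of the cells as prescribed, up to a separate bijection on each cell.

\item The gadget $M_j$ acts on a $j$-cell. The gadget $M_1$ applies a fixed good matrix over $\mathbb F_q$ in one time step; one exists because $q>m4^m$. For $j\geq2$, label the $(j-2)$-cells by pairs $(u,v)\in\{1,\ldots,m\}^2$, where $u$ specifies a $(j-1)$-cell and $v$ a position in it. Apply an $R_{j-2}$ with $2Db^2$ rounds for the permutation $(u,v)\mapsto(v,u)$. Then apply $M_{j-1}$ to each $(j-1)$-cell, and then a second such router.

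\item The \emph{randomizer} $P_j$ acts on a $j$-cell. The gadget $P_0$ applies and records a uniformly random affine bijection of $\mathbb F_q$ in one time step. For $j\geq1$, $P_j$ consists of a layer of $P_{j-1}$, a middle part $M_j'$, and another layer of $P_{j-1}$. The middle part is one time step, called its \emph{flag slice}, followed by $M_j$. Draw a uniformly random invertible $m\times m$ matrix $h$ over $\mathbb F_{Q_{j-1}}$. If $h$ is good, the flag slice is blank and $M_j'$ acts as $M_j$. Otherwise the slice records $h$, using $m$ elements of $\mathbb F_q$ per site, and $M_j'$ acts as $h$. In that case the record of $M_j$ is ignored, and I say that $M_j'$ is \emph{overridden}.
\end{enumerate}

For every record, $M_j$ is MDS with respect to its $m$ subcells. Indeed, two distinct inputs differ at some position $(u_0,v)$, so the $v$th copy of $M_{j-1}$ receives distinct inputs. Its $u$th input and output are in bijection with the input and output of $M_j$ at $(u,v)$, and the claim follows by induction. Lemma~\ref{lem:mix} then shows inductively that every $P_j$ is pairwise uniform, and that
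\begin{equation}
\Pr\{M_j'\text{ is overridden}\}\leq m4^m/Q_{j-1}. \label{eq:flag}
\end{equation}

Let $s_j$, $\mu_j$, and $t_j$ be the durations of a round on $j$-cells, of $M_j$, and of $P_j$. Then $s_0=t_0=\mu_1=1$, and
\begin{align}
s_j&=4Db\,(s_{j-1}+t_{j-1})+t_{j-1},\\
\mu_j&=\mu_{j-1}+4Db^2(s_{j-2}+t_{j-2})+2t_{j-2},\\
t_j&=2t_{j-1}+1+\mu_j.
\end{align}
Induction gives $s_j\leq\lambda^j$, $\mu_j\leq\lambda^j/2$, and $2^j\leq t_j\leq\lambda^j$.

Run $P_J$ on a uniformly random input. Each site holds its symbol of the record. In addition, the sites of the first time slice hold the input, and those of the last slice hold the output. The alphabet size $d$ does not depend on $J$. Tile the cube of side $N=b^Jt_J$ with independent copies of this box, and let $\rho$ be the diagonal state with the resulting distribution.

\subsection{The conditional mutual information does not decay}

Let $x$ be the site of a gate $P_0$, not in the first slice of its box and at distance more than $\ell$ from the last. Let $\Xi=1$ if some $M_i'$ containing $x$ is overridden, and let $\Xi=0$ otherwise. By \eqref{eq:flag}, $\Pr\{\Xi=1\}\leq2m4^m/q\leq1/2$.

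Condition on $\Xi=0$. The gate at $x$ is independent of the other sites of $B_x(\ell)$ and has entropy $\ln[q(q-1)]$. Given all other sites of $\Lambda$, we can run the circuit forward from its input and backward from its output to find the symbols entering and leaving this gate. At most $q-1$ affine maps are consistent with them. Conditioning on one bit changes a classical conditional mutual information by at most $\ln2$. So, with $a=0$,
\begin{equation}
I_x(\ell)\geq\tfrac12\ln q-\ln2\geq4.
\end{equation}
Along any wire, the first step is a gate $P_0$, and at most two consecutive steps are not. For large $J$, the sites just considered therefore make up at least a quarter of $\Lambda$, and $\bar I(\ell)\geq1$.

\subsection{The canonical purification clusters}

By the triangle inequality over the independent copies, it suffices to prove \eqref{eq:cluster} in one box. Let $p(y)$ be the probability of the record $y$, and let $V_y$ be the permutation matrix of the resulting bijection. Up to single-site copying isometries, the canonical purification is
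\begin{equation}
|\psi\rangle=Q_J^{-1/2}\sum_y\sqrt{p(y)}\,|y\rangle\otimes(V_y\otimes\mathbf 1)|\Gamma\rangle_{\mathrm{out},\mathrm{in}}. \label{eq:psi}
\end{equation}
Let $r\equiv\dist(X,Y)$. Enlarging $K$ covers $r\leq3\lambda$. Otherwise, choose $j\geq0$ with $3\lambda^{j+1}<r\leq3\lambda^{j+2}$. Then $j<J$, since all sides of the box are at most $\lambda^J$.

Expand the recursive definition until the box is partitioned into \emph{nodes} of two types. The first type consists of the copies of $P_j$. The second type, called \emph{junctions}, consists of
\begin{itemize}
\item the copies of $M'_{j+1}$, and the copies of $M_{j+1}$ that are direct components of an $M_{j+2}$;
\item the one-cell and two-cell pieces of rounds on $j$-cells;
\item the portions over single $j$-cells of the flag slices of the $M_i'$ with $i\geq j+2$.
\end{itemize}
Every node is a box with sides at most $\lambda^{j+1}$ and acts on at most $m$ of the $j$-cells. Call two nodes adjacent if a wire passes directly from one to the other. No two junctions are adjacent, because $P_i$ and $R_i$ begin and end with a layer of $P_j$ whenever $i\geq j$.

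Call a node \emph{inner} if it meets $X$, or if it is a junction adjacent to a node that meets $X$. The \emph{wall} consists of all other nodes adjacent to inner nodes. Every wall node is a copy of $P_j$. There are $O(|X|)$ inner and wall nodes. They lie within distance $3\lambda^{j+1}$ of $X$, so none meets $Y$. I now modify $\psi$ twice.

First, condition $p$ on the event that no $M_i'$ with $i\geq j+2$ containing an inner or wall node is overridden. A node lies in at most one $M_i'$ for each $i$. By \eqref{eq:flag}, the event thus fails with probability $O(|X|/Q_j)$, and conditioning changes \eqref{eq:psi} by $O(\sqrt{|X|/Q_j})$ in norm. The conditioning only fixes certain flag slices to be blank. So the records of the inner nodes, of each wall node, and of the remaining sites are still independent. The circuit is now a composition of inner nodes, wall nodes, and outer gates determined by the remaining sites. No wire passes directly between an inner node and an outer gate.

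Second, let $|e\rangle\in\mathbb C^{Q_j}$ be the uniform unit vector, and let $\Theta\equiv\mathbf 1-|e\rangle\langle e|$. At each wall node, replace its permutation matrix $V$ by $V\Theta=V-|e\rangle\langle e|$. Each replacement changes the matrix of the whole circuit by a product of contractions with the projection $|e\rangle\langle e|\otimes\mathbf 1$, whose Hilbert--Schmidt norm is $\sqrt{Q_J/Q_j}$. So it changes the vector by at most $Q_j^{-1/2}$. The final vector $\psi'$ satisfies
\begin{equation}
\delta\equiv\Vert\psi-\psi'\Vert_2=O\big(|X|\,Q_j^{-1/2}\big).
\end{equation}

By pairwise uniformity, the second moments of $V$ are those of a uniformly random permutation matrix. The symmetric group acts irreducibly on the range of $\Theta$, so Schur's lemma gives, for every operator $T$,
\begin{equation}
\mathbb E\big[V\Theta\,T\,\Theta V^\dag\big]=\Tr\{\Theta T\}\,\frac{\Theta}{Q_j-1}.
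\end{equation}
In the tensor network for $|\psi'\rangle\langle\psi'|$, tracing out the record of a wall node therefore disconnects its input from its output. Tracing out the whole wall disconnects the inner nodes from the outer gates. Hence the marginal of $\psi'$ on $XY$ is exactly a tensor product.

If $\delta\leq1/2$, normalizing $\psi'$ shows that $\psi_{XY}$ is within $4\delta$ of a product state in trace norm. It is then within $12\delta$ of the product of its own marginals, and this last bound is trivial if $\delta>1/2$. Finally,
\begin{equation}
\ln Q_j=m^j\ln q\geq\lambda^{\gamma j}\geq\big(r/(3\lambda^2)\big)^\gamma.
\end{equation}
This proves \eqref{eq:cluster}, with $K$ and $\kappa$ independent of $J$.

\appendix

Here I prove the remaining case $D=2$, $\gamma=1$ of Theorem~\ref{thm:sharp}. The Markov chain that arises is of the kind used to describe operator spreading in random circuits \cite{NVH}.

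Let wires carrying bits run rightward along each row and upward along each column of $\Lambda$. At each site $v$, apply an independent uniformly random permutation $\pi_v$ of $\{0,1\}^2$ to the two incoming bits. The input bits are uniform. Each site records its gate, together with the bits on any of its wires that enter or leave the square. Let $\rho$ be the corresponding diagonal state.

Suppose that $B_x(\ell)$ avoids the boundary of the square. Then $\pi_x$ has entropy $\ln24$ given the rest of the ball. All other sites together determine one value of $\pi_x$, leaving entropy at most $\ln6$. Thus $I_x(\ell)\geq\ln4$, and $\bar I(\ell)\geq1$ for large $N$. It remains to verify \eqref{eq:cluster}, and it suffices to do so for the open boundary distance.

Expand the analog of \eqref{eq:psi} in the Hadamard basis on every wire, with label $0$ for $|+\rangle$ and $1$ for $|-\rangle$. The permutation representation on $\mathbb C^4$ is the sum of the trivial representation, spanned by the label $00$, and an irreducible one of dimension three. By Schur orthogonality, the vectors $24^{-1/2}\sum_\pi\langle\beta|V_\pi|\alpha\rangle|\pi\rangle$ for different pairs of labels $\alpha,\beta\in\{0,1\}^2$ are orthogonal. Their squared norms are
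\begin{equation}
k(\beta|\alpha)=\begin{cases}1&\text{if }\alpha=\beta=00,\\1/3&\text{if }\alpha\neq00\text{ and }\beta\neq00,\\0&\text{otherwise.}\end{cases}
\end{equation}
Up to single-site isometries, the canonical purification is therefore $\sum_n\sqrt{\mu(n)}\bigotimes_v|n_v\rangle$. Here $n_v$ lists the labels on the four wires at $v$, and $\mu$ is the law obtained by applying the kernel $k$ at every site to independent uniform input labels.

Let $r\equiv\dist(X,Y)\geq3$; smaller distances are covered by enlarging $K$. The labels on the wires joining $X$ or $Y$ to other sites are copied outside $X\cup Y$. Since $\mu$ is a product of site weights, the marginal on $XY$ is a mixture, over these labels, of product states. The factor on $X$ depends only on the labels at $X$, and likewise for $Y$. So the left side of \eqref{eq:cluster} is at most the $\ell^1$ distance between the joint law of $(n_v)_{v\in X}$ and $(n_v)_{v\in Y}$ and the product of their laws.

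To bound this distance, extend the chain to all sites $(i,j)$ with $i,j\leq N$ and $i+j\geq-2N$, again with independent uniform input labels. The kernel $k$ is doubly stochastic. Hence the labels entering any antidiagonal are independent and uniform, as are those entering $\Lambda$, and $\mu$ is unchanged. Give each site an independent uniform element $\zeta_v\in\{01,10,11\}$. Call $v$ \emph{active} if its input differs from $00$. Its output is $\zeta_v$ if it is active and $00$ otherwise.

Let $S_0=\{v\}$, and let $S_{t+1}$ consist of the sites $u$ having a wire into $S_t$ on which $\zeta_u$ equals $1$. Then $v$ is active if and only if $S_t$ contains an active site. The labels entering the antidiagonal of $S_t$ are independent of $S_t$. So the guess that $v$ is active exactly when $S_t\neq\emptyset$ is wrong with probability $\mathbb E[4^{-|S_t|};S_t\neq\emptyset]$.

If $S_t$ is an interval of $s\geq1$ sites on its antidiagonal, it has $s+1$ predecessors. The $s-1$ interior ones belong to $S_{t+1}$, and the two extreme ones do so independently with probability $2/3$. Thus $S_{t+1}$ is again an interval, and
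\begin{equation}
\mathbb E\big[2^{-|S_{t+1}|}\,\big|\,S_t\big]=2^{-(s-1)}\big(\tfrac13+\tfrac23\cdot\tfrac12\big)^2=\tfrac89\,2^{-s}.
\end{equation}
The guess is therefore wrong with probability at most $(8/9)^t$. Applying this to $v$ and its two predecessors, we see that $n_v$ equals a function of the $\zeta_u$ within distance $t+1$ of $v$, except with probability at most $3(8/9)^t$.

Take $t+1=\lfloor r/3\rfloor$ for $v\in X$, and $t+1=\lfloor\dist(v,X)/3\rfloor$ for $v\in Y$. The two families of approximations depend on disjoint sets of the $\zeta_u$, so they are independent. At most $8s|X|$ sites are at distance exactly $s$ from $X$. By the union bound, the $\ell^1$ distance in question is
\begin{equation}
O\Big(|X|\sum_{s\geq r}s\,(8/9)^{s/3}\Big)=O\big(|X|\,e^{-r/30}\big).
\end{equation}
This is \eqref{eq:cluster} with $\gamma=1$, and the proof of Theorem~\ref{thm:sharp} is complete.

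\end{document}
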